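# On the Amount of Lumping Needed for Kullback–Leibler Bandwidth Selection with Poisson Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hannig & Lee (2006) choose the bandwidth of a Poisson kernel smoother by minimizing an estimate of its Kullback–Leibler (KL) discrepancy. Their estimate lumps $2k+1$ neighboring counts, and they recommend $k=1$. This article determines how much lumping the approach needs. We consider the Epanechnikov kernel, a standard grid of bandwidths, and signals that are smooth, periodic, positive and non-constant.

First, with $k=1$ the selected curve is inconsistent for every such signal with values in $[1,2]$. Second, among sequences $k=o(n)$, the selector is asymptotically optimal for all such signals if and only if $n^{1/5}\ll k\ll n^{18/25}$. Third, we give a sharp lower bound on what better bias corrections can achieve. Replace the two corrections in the criterion by arbitrary fixed functions of polynomial growth, and let $2k+1\sim\theta\log n$, with $k$ skipping no values. Optimality for all such signals bounded below by $M$ is then impossible if $\theta M<1/5$. An explicit pair of corrections achieves it if $\theta M>1/5$.

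*Key words and phrases:* asymptotic optimality; bandwidth selection; entire functions; Kullback–Leibler discrepancy; lumping; Poisson counts.

*AMS classification:* Primary 62G08, secondary 62G20.

## 1 Introduction

Consider independent counts

$$y_j\sim P(f_j),\qquad f_j=f(x_j),\qquad x_j=j/n,\qquad j=0,\dots,n-1,$$

with indices taken modulo $n$. We call the signal $f$ *regular* if it is 1-periodic, positive, non-constant and four times continuously differentiable.

The signal is estimated with the kernel $K(x)=\frac34(1-x^2)_+$. For a bandwidth $h=b/n$ with $b$ an integer, the estimator is

$$\hat f_j=\sum_m w_my_{j+m},\qquad w_m=\frac{3b}{4b^2-1}\Big(1-\frac{m^2}{b^2}\Big)_+ .$$

The candidate bandwidths are $\mathcal H_n=\{b/n:\ n^\eta\le b\le n/2\}$, where $\eta\in(0,1/2]$ is fixed and may be arbitrarily small. The loss is the KL discrepancy

$$\Delta(h)=\frac1n\sum_j\big\{f_j-\hat f_j+\hat f_j\log(\hat f_j/f_j)\big\}.$$

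To estimate $\Delta(h)$ one needs substitutes for $\log f_j$ and $f_j\log f_j$. Hannig & Lee (2006) build them from lumped counts. For $k\ge1$ put $N=2k+1$ and

$$S_j=\sum_{|m|\le k}y_{j+m},\qquad \alpha_j=a_1(S_j)-\log N,\qquad \beta_j=\frac{a_2(S_j)-S_j\log N}{N}.$$

We call the functions $a_1,a_2$ the *corrections*. The selected bandwidth $\hat h$ is any minimizer over $\mathcal H_n$ of

$$\hat\Delta(h)=\frac1n\sum_j\Big\{y_j-\hat f_j+\hat f_j\log\hat f_j-\alpha_j\sum_{|m|>k}w_my_{j+m}-\beta_j\sum_{|m|\le k}w_m\Big\}.\tag{1}$$

This is the form derived in their Appendix B. (The display in their Section 2.1 has $|m|\ge k$ in the first inner sum, which counts $m=\pm k$ twice.) Their corrections are $a_1(0)=-2.10898$, $a_2(0)=0$ and, for $s\ge1$,

$$a_1(s)=\log s+\frac1{2s}-\frac{c_1}{s^2}+\frac{c_2}{s^3},\qquad a_2(s)=s\log s-\frac12,\tag{2}$$

with $c_1=1.36177$ and $c_2=2.15204$. We judge a selector by the ratio

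$$Q_n=\Delta(\hat h)\Big/\min_{h\in\mathcal H_n}\Delta(h),$$

and call it *asymptotically optimal* at $f$ if $Q_n\to1$ in probability.

Hannig & Lee prove that $\hat\Delta(h)/\Delta(h)\to1$ along certain sequences with $k\to\infty$ and $nh=o(n^{1/3})$. Their Remark 1 notes that a version uniform in $h$ would give asymptotic optimality. Their theorem covers neither the best bandwidth, for which $nh\asymp n^{4/5}$, nor the recommended value $k=1$. Our aim is to decide when the conclusion of that remark holds, and how small $k$ can be made by changing the corrections.

Asymptotic optimality of cross-validation under squared error is classical (Härdle & Marron 1985). Our use of high moments and a union bound over bandwidths comes from that literature. Hall (1987) showed that likelihood cross-validation for densities can miss the KL-optimal bandwidth because of tail effects. The failures found here occur for signals bounded away from zero. Deledalle (2017) gives unbiased estimators of the present loss for continuous exponential families and, up to a constant, of the reversed loss for Poisson data. For the present loss with Poisson data he refers to Hannig & Lee. We know of no earlier analysis of the minimizer of (1).

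Bias corrections for logarithms of counts are well studied in entropy estimation. The corrections that attain our lower bound are due to Grassberger (2003). Schürmann (2004) placed them in a family that trades bias against variance. Complex-analytic bounds for related functional estimation problems appear in Polyanskiy & Wu (2019).

Section 2 states the theorems, and Section 3 contains the one numerical calculation that they need. Section 4 discusses their scope. The remaining proofs are in the appendices.

## 2 Theoretical Results

We say that the corrections have *polynomial growth* if, for some $C$ and $\nu\ge1$,

$$|a_1(s)|+|a_2(s)|\le C(1+s)^\nu,\qquad s=0,1,\dots\tag{3}$$

For $Y\sim P(\lambda)$ define the biases

$$r_1(\lambda)=Ea_1(Y)-\log\lambda,\qquad r_2(\lambda)=Ea_2(Y)-\lambda\log\lambda .$$

Put $d(0)=-1$ and $d(s)=s\{a_1(s)-a_1(s-1)\}-1$ for $s\ge1$. Termwise differentiation gives

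$$u(\lambda):=\lambda r_1'(\lambda)=e^{-\lambda}\sum_{s\ge0}d(s)\frac{\lambda^s}{s!}.\tag{4}$$

With all integrals taken over $[0,1]$, let

$$I=\int\frac{f'^2}{f},\qquad \Psi_f(z)=\int\frac{f'(x)^2}{f(x)}\,u\{zf(x)\}\,dx.\tag{5}$$

The bias of $\alpha_j$ adds the term $\Psi_f(N)h^2/10$ to the criterion, whereas the smoothing bias in the true loss is only of order $h^4$. A small value of $\Psi_f(N)$ can therefore decide which bandwidth is selected. No corrections satisfying (3) make $\Psi_f$ vanish identically, because $\Psi_f$ is entire and $\Psi_f(0)=-I\ne0$.

### 2.1 Fixed Lumping

**Theorem 1.** *Let $f$ be regular. Fix $k$ and corrections of polynomial growth. For some $c>0$, the following statements hold with probability tending to one.*

*(i) If $\Psi_f(N)<0$, then $\hat h\ge c$ and $\Delta(\hat h)\ge c$.*

*(ii) If $\Psi_f(N)>0$, then $Q_n\ge cn^{2/15}$.*

*For the corrections (2), case (i) applies whenever $3\le Nf\le6$, and case (ii) applies whenever $Nf\ge9$.*

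Thus the recommended procedure, with $k=1$, is inconsistent for $f(x)=1.5+0.5\sin(4\pi x)$ and for every other regular signal with values in $[1,2]$. Case (ii) includes Test Function 3 of Hannig & Lee at their signal-to-noise ratios 4 and 6.

Changing the constants in (2) does not help. Since $\Psi_{tf}(N)=t\Psi_f(Nt)$, one of the two cases applies to $tf$ for all $t>0$ outside a discrete set.

### 2.2 Growing Lumping

Write $\kappa=k/n$ and $c_*=c_1-1/12>0$, and put

$$A_1=\frac1{200}\int\frac{f''^2}{f},\qquad A_2=\frac{c_*}{20}\int\frac{f'^2}{f^3},\qquad A_3=\frac I{15}.$$

Let $h_*$ be the minimizer over $h>0$ of

$$M_*(h)=\frac3{10nh}+A_1h^4+A_2\frac{h^2}{k^2}+A_3\frac{\kappa^5}{h^3}.\tag{6}$$

The first two terms approximate the true loss. Their sum is minimized at $h_0=\{3/(40A_1n)\}^{1/5}$.

**Theorem 2.** *Let $f$ be regular, use the corrections (2), and let $k\to\infty$ with $k=o(n)$. Then*

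$$\hat h/h_*\to1\quad\text{in probability},\tag{7}$$

*and $Q_n=\{1+o_p(1)\}q_n$, where*

$$q_n=\frac45\,\frac{h_0}{h_*}+\frac15\Big(\frac{h_*}{h_0}\Big)^4\asymp1+\Big(\frac{n^{1/5}}k\Big)^{2/3}+\Big(\frac k{n^{18/25}}\Big)^{20/7}.\tag{8}$$

*The selector is asymptotically optimal at $f$ if and only if*

$$k/n^{1/5}\to\infty\quad\text{and}\quad k/n^{18/25}\to0.\tag{9}$$

A sequence $k$ that does not tend to infinity has a constant subsequence, to which Theorem 1 applies. Hence, among all sequences $k=o(n)$, condition (9) is necessary and sufficient for optimality at every regular signal.

**Remark 1.** It is not enough for the lump to be much narrower than the optimal window, which contains of order $n^{4/5}$ observations. The term involving $\beta_j$ treats the kernel as flat across the lump. The curvature that it ignores produces the last term of (6), and hence the smaller exponent $18/25$.

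### 2.3 The Least Lumping for Any Corrections

The lower limit $n^{1/5}$ in (9) is specific to (2). The next theorem shows how far it can be reduced. We write $k_n$ and $N_n$ to display the dependence on $n$. A subset of an interval is *residual* if its complement is a countable union of nowhere dense sets. Every residual set is dense.

**Theorem 3.** *Let $f$ be regular.*

*(i) Fix any corrections of polynomial growth. Suppose that $k_{n+1}\le k_n+1$ and $N_n\le\theta\log n$ for all large $n$. Then for every $t$ in a residual subset of*

$$\{t>0:\ \theta t\max f<1/5\},$$

*the signal $tf$ gives $Q_n\to\infty$ in probability along a subsequence.*

*(ii) Take Grassberger's corrections*

$$a_1(s)=-\gamma-\log2+\sum_{1\le i\le s,\ i\text{ odd}}\frac2i,\qquad a_2(s)=s\,a_1(s-1),\qquad a_2(0)=0,\tag{10}$$

*where $\gamma$ is Euler's constant. If $N_n=O(\log n)$ and $N_n\min f\ge\frac15\log n$ for all large $n$, then the selector is asymptotically optimal at $f$.*

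*(iii) Allow the corrections to depend on $n$, subject to (3) with fixed $C$ and $\nu$. If $k_n=o(\log n)$, then the conclusion of (i) holds for every $t$ in a residual subset of $(0,\infty)$.*

To see that (i) and (ii) match, consider all regular signals bounded below by $M$. Let $N_n\sim\theta\log n$ with $k_{n+1}\le k_n+1$. If $\theta M>1/5$, then (10) is optimal at every such signal. If $\theta M<1/5$, choose a regular $f\ge M$ with $\theta\max f<1/5$. Whatever fixed corrections of polynomial growth are used, part (i) supplies $t>1$ for which the selector fails at $tf$. The critical expected count per lump is therefore $\frac15\log n$.

### 2.4 Computational Issues

The corrections (10) can be tabulated once, so they add nothing to the cost of evaluating (1). For signals with $\min f\ge1$, the inequality in Theorem 3(ii) permits $k=1$ up to $n=e^{15}\approx3\times10^6$. This only indicates how slowly $k$ needs to grow, since the theorem is asymptotic.

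## 3 Numerical Results

This section proves that, for the corrections (2),

$$u(\lambda)<0\ \text{ for }3\le\lambda\le6,\qquad u(\lambda)>0\ \text{ for }\lambda\ge9.\tag{11}$$

### 3.1 Setup

| $s$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| $d(s)$ | $-1$ | 2.39925 | $-1.83712$ | $-0.03410$ | 0.06453 | 0.06187 | 0.05027 | 0.04015 |

Table 1: The first coefficients in (4) for the corrections (2), to five decimals.

For $s\ge2$,

$$\frac{d(s)}s=\Big\{\log\frac s{s-1}-\frac1{2s}-\frac1{2(s-1)}\Big\}+c_1\Big\{\frac1{(s-1)^2}-\frac1{s^2}\Big\}-c_2\Big\{\frac1{(s-1)^3}-\frac1{s^3}\Big\}.\tag{12}$$

By the error formula for the trapezoidal rule, the first brace lies between $-1/\{6(s-1)^3\}$ and $-1/(6s^3)$. For $s\ge8$ it follows that

$$d(s)\le\frac{2c_1}{(s-1)^2}<0.056,\qquad \frac{(s-1)^3d(s)}s\ge-\frac16+2c_1\Big(\frac78\Big)^3-\frac{3c_2}7>0 .$$

### 3.2 Results

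These bounds and Table 1 give $e^\lambda u(\lambda)\le\pi(\lambda)$, where

$$\pi(\lambda)=-1+2.4\lambda-0.915\lambda^2-0.005\lambda^3+0.065\Big(\frac{\lambda^4}{4!}+\frac{\lambda^5}{5!}\Big)+0.056\sum_{s\ge6}\frac{\lambda^s}{s!}.$$

The function $\pi(\lambda)/\lambda^2$ is convex for $\lambda\ge1.25$. Since $\pi(3)<-1.7$ and $\pi(6)<-0.37$, the first half of (11) follows.

For $\lambda\ge9$, dropping nonnegative contributions gives

$$e^\lambda u(\lambda)\ge-0.92\lambda^2-0.006\lambda^3+0.04\sum_{s=4}^7\frac{\lambda^s}{s!}.$$

The right side exceeds 19 at $\lambda=9$, and its ratio to $\lambda^3$ is increasing. This proves the second half.

## 4 Concluding Remarks

A criterion that estimates the KL discrepancy with small bias can still select a poor bandwidth. For regular signals, the original corrections require lumps much longer than $n^{1/5}$. Grassberger's corrections reduce the requirement to $\frac15\log n$ expected counts per lump. In the sense of Theorem 3(i), no fixed corrections of polynomial growth reduce it further.

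The lower bounds concern criteria of the form (1), and not all bandwidth selectors. They are asymptotic, so they do not conflict with the simulations of Hannig & Lee, where $n\le1600$. For corrections that depend on $n$, we have determined the order $\log n$ but not the best constant. The exponent $18/25$ uses the shape of the Epanechnikov kernel near the origin.

## A Expansion of $\Delta(h)$

Constants $c,C$ do not depend on $n$, $h$ or $j$, and all order symbols are uniform over $h\in\mathcal H_n$. Put

$$\varepsilon_j=y_j-f_j,\qquad\bar f_j=E\hat f_j,\qquad\rho=\rho(h)=\frac1b+h^4\ge n^{-4/5}.$$

The weights satisfy $w_m\le1/b$, $\sum w_mm^2=(b^2-1)/5$ and $\sum w_m^2=3/(5b)+O(b^{-2})$. Hence

$$\bar f_j-f_j=\frac{h^2}{10}f''(x_j)+O(h^4+n^{-2}).\tag{13}$$

For a statistic $G$, let $\nabla_iG$ be $G$ minus its value when $y_i$ is replaced by an independent copy $y_i'$. The $i$th increment of the Doob martingale of $G$ is a conditional expectation of $\nabla_iG$. Burkholder's (1973) square function inequality and Minkowski's inequality therefore give

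$$\|G-EG\|_q\le C_q\Big(\sum_i\|\nabla_iG\|_q^2\Big)^{1/2},\qquad q\ge2.\tag{14}$$

We also use the following implication, valid when $\Lambda$ is at most a power of $\log n$:

$$\|X(h)\|_{20}\le C\Lambda\sqrt{\rho/n}\ \text{ for all }h\quad\Longrightarrow\quad X(h)=o_p(\rho).\tag{15}$$

Indeed, $\|X/\rho\|_{20}\le C\Lambda n^{-1/10}$. Markov's inequality and a union bound over at most $n$ bandwidths complete the argument.

Let $\phi(s,t)=t-s+s\log(s/t)$ and $B(h)=n^{-1}\sum_j\phi(\bar f_j,f_j)$.

**Lemma 1.** *For regular $f$ we have $B(h)\asymp h^4$, $B(h)=h^4\{A_1+O(h^2)+o(1)\}$, and*

$$\Delta(h)=\frac3{10nh}+B(h)+o_p(\rho).$$

*Proof.* The expansion of $B$ follows from (13) and Taylor's formula. For $h$ bounded away from zero, $B(h)$ converges uniformly to the continuous function $\int\phi(K_h*f,f)$, where $K_h=K(\cdot/h)/h$. This function is positive, because $K_h*f=f$ would force $f$ to be constant. Thus $B(h)\asymp h^4$.

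With $z_j=\hat f_j-\bar f_j$ we have the identity

$$\Delta(h)=B(h)+\frac1n\sum_j\phi(\hat f_j,\bar f_j)+\frac1n\sum_jz_j\log(\bar f_j/f_j).$$

The last term is linear in the $\varepsilon_i$, with coefficients $O(h^2/n)$. It is $o_p(\rho)$ by (14) and (15).

By (14), $\|z_j\|_q\le C_qb^{-1/2}$ for every $q$. Since $b\ge n^\eta$, this gives $\max_{j,h}|z_j|=o_p(1)$. The middle term is therefore $\{1+o_p(1)\}X$, where $X=(2n)^{-1}\sum_jz_j^2/\bar f_j$. Now

$$EX=\tfrac12\{1+O(h)\}\sum_mw_m^2=\frac3{10b}+o(\rho),\qquad\|\nabla_iX\|_q\le\frac{C_q}{n\sqrt b}.$$

Another application of (14) and (15) finishes the proof. ∎

In particular, with probability tending to one,

$$c\rho(h)\le\Delta(h)\le C\rho(h)\ \text{ for all }h,\qquad\min_h\Delta(h)\asymp n^{-4/5}.\tag{16}$$

## B Expansion of $\hat\Delta(h)$

We treat two cases together.

- **Case P.** The corrections satisfy (3) and may depend on $n$, and $N=O(\log n)$. Put $\Lambda=N^{\nu+2}$.
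- **Case H.** The corrections are (2), $k\to\infty$ and $k=o(n)$. Put $\Lambda=1$.

Let $p(x)=N^{-1}\sum_{|m|\le k}f(x+m/n)$ and $p_j=p(x_j)$. Then $p=f+O(\kappa^2)$, and $p',p''$ are bounded. Put

$$\bar\alpha(x)=\log p(x)+r_1\{Np(x)\},\qquad W=\sum_{|m|\le k}w_m\le\min(1,N/b).$$

Thus $E\alpha_j=\bar\alpha(x_j)=:\bar\alpha_j$ and $E\beta_j=p_j\log p_j+r_2(Np_j)/N$.

Let $U$ and $V$ denote convolution with the weights $w_m$ restricted to $|m|\le k$ and to $|m|>k$, respectively. Write $\langle v,v'\rangle=\sum_jv_jv_j'$.

**Lemma 2.** *In both cases there is a random variable $Z_n$, not depending on $h$, such that*

$$\hat\Delta(h)=Z_n+\Delta(h)+T_1+T_2+T_3+T_4+o_p\big(\rho+\kappa^2\mathbf 1_{\{h<\kappa\}}\big),\tag{17}$$

*where*

$$T_1=-\frac1n\langle\bar f-f,\log(p/f)\rangle,\qquad T_2=-\frac1n\langle\bar f-f,r_1(Np)\rangle,$$

$$T_3=\frac1n\langle Uf-Wp,\bar\alpha\rangle,\qquad T_4=\frac W{nN}\sum_j\{Np_jr_1(Np_j)-r_2(Np_j)\}.$$

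*Proof.* We first record two bounds:

$$|\bar\alpha|+|\bar\alpha''|\le C\Lambda,\qquad\|\nabla_i\alpha_j\|_q\le C_q\frac\Lambda N\mathbf 1_{\{|i-j|\le k\}}.\tag{18}$$

Write $Da(s)=a(s+1)-a(s)$. The first two derivatives of $Ea_1(Y)$ in $\lambda$ are $EDa_1(Y)$ and $ED^2a_1(Y)$. In Case P, (18) follows from (3) and $\|1+S_j\|_q\le C_qN$. In Case H it follows from

$$|Da_1(s)|\le\frac C{s+1},\qquad|D^2a_1(s)|\le\frac C{(s+1)^2},\qquad E(Y+1)^{-q}\le C_q\lambda^{-q}.\tag{19}$$

For the second bound in (18), apply (19) to $Y=S_j-y_i$.

Let $\tilde\alpha_j=\alpha_j-E\alpha_j$ and $\tilde\beta_j=\beta_j-E\beta_j$. By (14), (18) and the Cauchy–Schwarz inequality, every deterministic vector $v$ satisfies

$$\|\langle v,\tilde\alpha\rangle\|_q\le C_q\Lambda\Big(\sum_jv_j^2\Big)^{1/2}.\tag{20}$$

In Case P the same argument applies to $\tilde\beta$.

From the definitions,

$$n\{\hat\Delta(h)-\Delta(h)\}=\sum_j\varepsilon_j+\langle(U+V)y,\log f\rangle-\langle Vy,\alpha\rangle-W\sum_j\beta_j.\tag{21}$$

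*The mean of (21).* The variables $\alpha_j$ and $(Vy)_j$ are independent, and $Vf=\bar f-Uf$. The mean is therefore

$$-\langle\bar f,\bar\alpha-\log f\rangle+\langle Uf-Wp,\bar\alpha\rangle+W\sum_j(p_j\bar\alpha_j-E\beta_j).$$

This equals $n(T_1+T_2+T_3+T_4)-\langle f,\bar\alpha-\log f\rangle$. The last term is free of $h$.

*The centered part of (21).* This is

$$\sum_j\varepsilon_j+\langle\varepsilon,(U+V)\log f-V\bar\alpha\rangle-\langle\tilde\alpha,Vf\rangle-\langle\tilde\alpha,V\varepsilon\rangle-W\sum_j\tilde\beta_j.$$

Because the weights are symmetric,

$$(U+V)\log f=\log f+O(h^2),\quad V\bar\alpha=(1-W)\bar\alpha+O(\Lambda h^2),\quad Vf=(1-W)f+O(h^2).$$

By (14) and (20), these three errors contribute $O(\Lambda h^2\sqrt n)$ in $L^{20}$. By (15) this is $o_p(n\rho)$. Apart from terms free of $h$, what remains is $WR-G$, where

$$R=\langle\varepsilon,\bar\alpha\rangle+\langle\tilde\alpha,f\rangle-\sum_j\tilde\beta_j,\qquad G=\langle\tilde\alpha,V\varepsilon\rangle.$$

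Both have mean zero, and $R$ does not depend on $h$.

Resampling $y_i$ changes at most one factor of each summand of $G$. Hence

$$\nabla_iG=\sum_{|j-i|\le k}(\nabla_i\alpha_j)(V\varepsilon)_j+(y_i-y_i')(V\tilde\alpha)_i .$$

By (18), (20) and the Cauchy–Schwarz inequality, $\|\nabla_iG\|_{20}\le C\Lambda b^{-1/2}$. So $G/n=o_p(\rho)$ by (14) and (15).

In Case P, (20) gives $\|R\|_2\le C\Lambda\sqrt n$. Since $W\le N/b$, we obtain $WR/n=o_p(\rho)$.

In Case H we need cancellation within $R$. The Poisson Poincaré inequality (Last & Penrose 2018, Ch. 18) states that $\operatorname{var}R\le\sum_if_iE(D_iR)^2$, where $D_iR$ is the change in $R$ when $y_i$ increases by one. Here

$$D_iR=\bar\alpha_i+\frac1N\sum_{|j-i|\le k}\big\{Nf_jDa_1(S_j)-Da_2(S_j)+\log N\big\}.$$

From (2),

$$Da_1(s)=\frac1{s+1}+O\{(s+1)^{-2}\},\qquad Da_2(s)=1+\log(s+1)+O\{(s+1)^{-1}\}.$$

Together with (19) and $\|S_j-Np_j\|_4\le C\sqrt N$, these expansions give, in $L^2$,

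$$NDa_1(S_j)=1/p_j+O(N^{-1/2}),\qquad Da_2(S_j)-\log N=1+\log p_j+O(N^{-1/2}).$$

Lemma 1 of Hannig & Lee (2006) states that, for the corrections (2),

$$r_1(\lambda)=O(\lambda^{-2}),\qquad r_2(\lambda)=O(\lambda^{-1})\qquad(\lambda\to\infty).\tag{22}$$

Thus, in $L^2$,

$$D_iR=\log p_i+\frac1N\sum_{|j-i|\le k}\Big(\frac{f_j}{p_j}-1-\log p_j\Big)+O(N^{-1/2})=O(\kappa^2+N^{-1/2}).$$

Since $W\le\min\{1,(N/b)^{1/2}\}$, it follows that

$$WR/n=O_p\{\kappa^2n^{-1/2}+(nb)^{-1/2}\}.$$

The second term is at most $\sqrt{\rho/n}=o(\rho)$. So is the first when $h\ge\kappa$, and otherwise the first is $o(\kappa^2)$. ∎

**Lemma 3.** *In Case P,*

$$\hat\Delta(h)=Z_n+\Delta(h)+T_2+T_4+o_p(\rho).\tag{23}$$

*Moreover, with probability tending to one,*

$$\big|\hat\Delta(h)-Z_n-\Psi_f(N)h^2/10\big|\le C\Lambda\rho(h)\quad\text{for all }h\in\mathcal H_n.\tag{24}$$

*Proof.* For large $n$, every $h\in\mathcal H_n$ exceeds $\kappa$. Both $T_1$ and $T_3$ are $O(\Lambda\kappa^2)=o(\rho)$, which proves (23).

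Next, $T_4=O(\Lambda/b)$. In $T_2$ use (13), replace $p$ by $f$, and replace the sum by an integral. This gives

$$T_2=-\frac{h^2}{10}\int f''r_1(Nf)+O(\Lambda\rho).$$

Integration by parts turns the main term into $\Psi_f(N)h^2/10$. Now (16) gives (24). ∎

## C Proof of Theorem 1

Here $\Lambda$ is constant. Write $\Psi=\Psi_f(N)$ and work on the event where (16) and (24) hold. Choose $h_1\in(0,1/4)$ so small that $C\Lambda h_1^2\le|\Psi|/20$, with $C$ as in (24).

*Proof of (i):* At the grid point just below $h_1$, (24) gives $\hat\Delta-Z_n\le-|\Psi|h_1^2/20+o(1)$. It also gives

$$\hat\Delta(\hat h)-Z_n\ge-C'\hat h^2-C'n^{-\eta}.$$

Since $\hat h$ minimizes $\hat\Delta$, it is bounded away from zero. By (16), so is $\Delta(\hat h)$.

*Proof of (ii):* Suppose that $\hat h\le h_1$. Comparison with a grid point next to $n^{-1/3}$ gives

$$\frac{\Psi\hat h^2}{20}-\frac{C'}{n\hat h}\le C'n^{-2/3},$$

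so $\hat h\le C''n^{-1/3}$. Thus $\rho(\hat h)\ge cn^{-2/3}$ whether or not $\hat h\le h_1$. Now (16) gives $Q_n\ge cn^{2/15}$.

The final assertion follows from (5) and (11). ∎

The theorem also holds if (1) is read with $|m|\ge k$. That reading adds $-w_kn^{-1}\sum_j\alpha_j(y_{j-k}+y_{j+k})$ to the criterion. For fixed $k$ this term is at most $C/b$ in absolute value with probability tending to one, so (24) is unaffected.

## D Proof of Theorem 2

We evaluate the four terms of (17) in Case H.

*The term $T_4$.* By (22), $T_4=O\{1/(Nb)\}=o(\rho)$.

*The term $T_2$.* By (12) and the trapezoidal bounds following it,

$$d(s)=\frac{2c_*}{(s+1)(s+2)}+O\{(s+1)^{-3}\}.$$

Hence $u(\lambda)=2c_*\lambda^{-2}+O(\lambda^{-3})$. Since $r_1(\infty)=0$, integration gives $r_1(\lambda)=-c_*\lambda^{-2}+O(\lambda^{-3})$. Using (13) and $\int f''/f^2=2\int f'^2/f^3$, we obtain

$$T_2=\{A_2+o(1)\}h^2/k^2+o(\rho).$$

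*The term $T_3$.* Define the even function

$$g(t)=\frac1{2n}\sum_j\bar\alpha_j\{f(x_j+t)+f(x_j-t)\}.$$

With $m$ and $l$ running from $-k$ to $k$,

$$T_3=\sum_m\Big(w_m-\frac WN\Big)g(m/n)=\frac1{2N}\sum_{m,l}(w_m-w_l)\{g(m/n)-g(l/n)\}.$$

Uniformly in $|t|\le\kappa$, we have $g''(t)\to\int f''\log f=-I$. Since $g$ is even,

$$g(t)-g(t')=\{I/2+o(1)\}(t'^2-t^2),\qquad |t|,|t'|\le\kappa .$$

Every product $(w_m-w_l)(l^2-m^2)$ is nonnegative. Consequently

$$T_3=\{I/2+o(1)\}\Theta(h),\qquad\Theta(h)=\frac1{2Nn^2}\sum_{m,l}(w_m-w_l)(l^2-m^2).$$

If $h\ge\kappa$, then $w_m-w_l=w_0(l^2-m^2)/b^2$. For $m$ uniform on $\{-k,\dots,k\}$ we have $\operatorname{var}(m^2)\sim4k^4/45$. Thus

$$\Theta(h)=\frac{w_0N}{n^2b^2}\operatorname{var}(m^2)\sim\frac2{15}\,\frac{\kappa^5}{h^3}.$$

If $h<\kappa$, then $W=1$ and

$$\Theta(h)=\frac1{n^2}\Big\{\frac{k(k+1)}3-\frac{b^2-1}5\Big\}\ge\frac2{15}\kappa^2 .$$

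*The term $T_1$.* We have $T_1=O(h^2\kappa^2)$. This is $o(\rho+\Theta)$ in each of three ranges:

- If $h<\kappa$, then $h^2\kappa^2\le C\kappa^2\Theta$.
- If $h>\sqrt\kappa$, then $h^2\kappa^2\le\kappa h^4$.
- In between, $h^2\kappa^2=h^{4/5}(h^4)^{3/5}(\kappa^5/h^3)^{2/5}\le C\kappa^{2/5}(\rho+\Theta)$.

Combining these evaluations with Lemmas 1 and 2 gives

$$\hat\Delta(h)=Z_n+\{1+o_p(1)\}M_n(h),\qquad M_n(h)=\frac3{10nh}+B(h)+A_2\frac{h^2}{k^2}+\frac I2\Theta(h).\tag{25}$$

*Proof of (7):* The minimizer $h_*$ of (6) solves

$$\frac3{10nh}+3A_3\frac{\kappa^5}{h^3}=4A_1h^4+2A_2\frac{h^2}{k^2}.\tag{26}$$

The left side decreases in $h$ and the right side increases. Comparing their terms gives

$$h_*\asymp\begin{cases}(k^2/n)^{1/3},&k\le n^{1/5},\\ n^{-1/5},&n^{1/5}\le k\le n^{18/25},\\ \kappa^{5/7},&k\ge n^{18/25}.\end{cases}\tag{27}$$

So $h_*\to0$, and $h_*$ is within a factor $1+o(1)$ of a point of $\mathcal H_n$.

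For $h\le\kappa$, both $M_n(h)$ and $M_*(h)$ are at least $c(1/k+\kappa^2)$. Evaluating $M_*$ at $\tau\kappa$, with $\tau\to\infty$ slowly, shows that $M_*(h_*)=o(1/k+\kappa^2)$. In particular $h_*>\kappa$ for large $n$. Also, $M_n/M_*\to1$ when $h\ge\kappa$ and $h\to0$.

It now follows from (25) that $M_n(\hat h)\le\{1+o_p(1)\}M_*(h_*)$. This forces $P(\hat h>\kappa)\to1$. Since $B(h)\asymp h^4$, it also forces $\hat h\to0$ in probability. Therefore $M_*(\hat h)/M_*(h_*)\to1$ in probability.

As a function of $\log h$, $M_*$ has second derivative at least $M_*$. Hence

$$M_*(h)\ge M_*(h_*)\big\{1+\tfrac12\log^2(h/h_*)\big\},$$

and (7) follows.

*Proof of (8):* Lemma 1 and (7) give $Q_n=\{1+o_p(1)\}q_n$. The order of $q_n$ follows from (27).

*Proof of (9):* By (8), optimality is equivalent to $h_*/h_0\to1$. Under (9), this limit follows from (26) and (27).

Conversely, suppose that $h_*/h_0\to1$. Dividing (26) by $h_*^4$ gives

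$$\frac{2A_2}{k^2h_*^2}-\frac{3A_3\kappa^5}{h_*^7}\to0.$$

The two terms have orders $n^{2/5}/k^2$ and $k^5/n^{18/5}$. The first tends to zero along those $n$ with $k\ge\sqrt n$, and the second along the remaining $n$. Since their difference tends to zero, both do. This is (9). ∎

## E Proof of Theorem 3

We first prove two lemmas. Put $\delta_n=n^{-2/5}\exp(\sqrt{\log n})$.

**Lemma 4.** *In Case P, suppose that $|\Psi_f(N_n)|\ge c\delta_n$ along a subsequence. Then $Q_n\to\infty$ in probability along that subsequence.*

*Proof.* Fix $\tau>1$ and suppose that $\tau^{-1}\le n^{1/5}\hat h\le\tau$. Put $h'=2\hat h$ if $\Psi_f(N_n)<0$, and $h'=\lfloor n\hat h/2\rfloor/n$ otherwise. On the event (24), for large $n$,

$$\hat\Delta(h')-\hat\Delta(\hat h)\le-\frac3{40}|\Psi_f(N_n)|\hat h^2+C_\tau\Lambda n^{-4/5}<0,$$

which is impossible. So $n^{1/5}\hat h\notin[\tau^{-1},\tau]$ with probability tending to one. Then (16) gives $Q_n\ge c'\tau$, with $c'$ independent of $\tau$. ∎

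The second lemma limits how fast the bias of any correction can decay. Its proof is the classical Borel transform argument for functions of exponential type (Boas 1954, Ch. 5).

**Lemma 5.** *Fix corrections of polynomial growth and a regular $f$. If $\tau>2\max f$, then $\Psi_f(z)$ is not $O(e^{-\tau z})$ as $z\to+\infty$.*

*Proof.* By (3) and (4), for every $\epsilon>0$,

$$|u(z)|\le C_\epsilon\exp\{-\operatorname{Re}z+(1+\epsilon)|z|\},\qquad z\in\mathbb C.\tag{28}$$

Let $F=\max f$ and $H(z)=e^{Fz}\Psi_f(z)$. Since $0<f\le F$, (28) gives $|H(z)|\le C_\epsilon e^{(1+\epsilon)F|z|}$. By Cauchy's estimates, the series

$$\sum_{i\ge0}H^{(i)}(0)\,\zeta^{-i-1}$$

converges for $|\zeta|>F$. For real $\zeta>F$ it equals $\int_0^\infty e^{-\zeta z}H(z)\,dz$.

Suppose that $\Psi_f(z)=O(e^{-\tau z})$. Then this integral is analytic in the half-plane $\operatorname{Re}\zeta>F-\tau$, which contains the disc $|\zeta|\le F$. The series and the integral together define an entire function that vanishes at infinity. By Liouville's theorem it is zero, so $H(0)=0$. But $H(0)=-I\ne0$. ∎

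*Proof of (i):* Let $t_0=1/(5\theta\max f)$. For $m\ge1$ define

$$E_m=\{t\in(0,t_0):\ |\Psi_f(N_nt)|\le\delta_n\text{ for all }n\ge m\}.$$

Recall that $\Psi_{tf}(N)=t\Psi_f(Nt)$. By Lemma 4, every $t\in(0,t_0)$ outside $\bigcup_mE_m$ has the required property. Each $E_m$ is closed in $(0,t_0)$, so it suffices to show that none contains an interval $[t_1,t_2]$ with $t_1<t_2$. Suppose that one does.

If $k_n$ is bounded, some value $N$ occurs infinitely often. Then $\Psi_f$ vanishes on $[Nt_1,Nt_2]$, and hence everywhere. This contradicts $\Psi_f(0)=-I$.

If $k_n$ is unbounded, the condition $k_{n+1}\le k_n+1$ implies that every large odd integer $N$ equals $N_n$ for some $n\ge m$. That $n$ satisfies $\log n\ge N/\theta$. Every large real $z$ can be written as $z=Nt$ with $N$ odd and $t\in[t_1,t_2]$, so that $N\ge z/t_2$. Therefore

$$|\Psi_f(z)|\le\exp\Big[-\Big\{\frac2{5\theta t_2}-o(1)\Big\}z\Big],\qquad z\to+\infty.$$

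Since $t_2<t_0$, we have $2/(5\theta t_2)>2\max f$. This contradicts Lemma 5.

*Proof of (ii):* The corrections (10) fall under Case P. Since $E\{Ya_1(Y-1)\}=\lambda Ea_1(Y)$, we have $r_2(\lambda)=\lambda r_1(\lambda)$, and so $T_4=0$.

Furthermore $d(s)=-(-1)^s$, so $u(\lambda)=-e^{-2\lambda}$. Thus $r_1(\lambda)$ differs from a constant by at most $e^{-2\lambda}/(2\lambda)$. The constant does not contribute to $T_2$, because $\sum_j(\bar f_j-f_j)=0$. Since $Np_j\ge N\min f\ge\frac15\log n$,

$$|T_2|\le\frac{Ch^2n^{-2/5}}{\log n}\le\frac{C(h^4+n^{-4/5})}{\log n}=o(\rho).$$

By (23) and (16), $\hat\Delta(h)=Z_n+\{1+o_p(1)\}\Delta(h)$ uniformly in $h$. Hence $Q_n\to1$ in probability.

*Proof of (iii):* Let $F_n(t)=\Psi_f(N_nt)$, computed with the $n$th pair of corrections. As in (i), it suffices to rule out an interval $[t_1,t_2]\subset(0,\infty)$ on which $|F_n|\le\delta_n$ for all large $n$.

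The bound (28) holds uniformly in $n$. On the disc $|t|\le2t_2$ we therefore have $|F_n(t)|\le Ce^{CN_n}=n^{o(1)}$. Slit this disc along $[t_1,t_2]$, and let $\omega>0$ be the harmonic measure of the slit seen from the origin. The two-constants theorem (Ransford 1995, Section 4.3) gives

$$I=|F_n(0)|\le\delta_n^{\,\omega}\,(Ce^{CN_n})^{1-\omega}\to0,$$

a contradiction. ∎
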